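# On the limit of modified Bunch and Kaufman directions for large scale Newton's equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Newton's equation $Ad=b$ is indefinite, a Truncated Newton method based on SYMMBK can obtain descent by reversing the conjugate directions which point uphill, as proposed by Caliciotti, Fasano, Potra and Roma. We ask which function of the Hessian then takes the place of $A^{-1}$. The natural guess is $|A|^{-1}$, but the relevant function turns out to be $A^{-2}$. In exact arithmetic and for every nonsingular $A$, the norm of the reversed direction is at most a multiple of $\|A\|\,\|A^{-2}b\|$, with a constant depending only on the pivoting parameter. We then consider a large scale model in which the spectral measure of $b$ has a positive density on an interval around zero, continuous at zero, apart from a small gap. The endpoints satisfy a nonresonance condition. If the gap is symmetric, then as it closes and the inner iterations increase, the direction is asymptotically an explicit multiple of the Galerkin solution of $A^2s=b$. The same holds for the Moré–Sorensen and Cheng–Higham modifications of the Lanczos pivots. With no gap the limit is a Fejér kernel, and dividing the $i$th term by $i$ turns it into a regularized multiple of $|A|^{-1}b$.

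**Keywords** Large scale optimization · Truncated Newton method · Bunch and Kaufman decomposition · Modified Newton directions · Christoffel–Darboux kernel

## 1 Introduction

We are concerned with the minimization of a smooth, possibly nonconvex function $f$ of many variables. At the iterate $x_h$, a Truncated Newton method builds its search direction by applying a Krylov subspace method to

$$Ad=b,\qquad A=\nabla^2f(x_h),\quad b=-\nabla f(x_h).\tag{1.1}$$

If $A$ is indefinite, an approximate solution of (1.1) may point uphill. Three remedies are well established:

- replacing $A$ by its absolute value $|A|$ [7, 13], which requires spectral information;
- computing a decomposition $SBS^T$ and making the block diagonal factor positive definite [6, 16], which is also used as a cheap substitute for $|A|$ [12];
- reversing the uphill conjugate directions of the inner solver, as done in [14] for the Conjugate Gradient method.

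The *Reverse–Scheme* of Caliciotti, Fasano, Potra and Roma [4] brings the last idea to SYMMBK [5], which factorizes the Lanczos matrix with $1\times1$ and $2\times2$ pivots [2, 3]. It is developed further in [11].

The available analyses of the last two remedies concern descent and boundedness. The bounds in [4] involve the number of inner iterations and the Lanczos tolerance. The conditioning bounds in [6, 10] involve the triangular factor. In [8] reversal is recognized as solving some positive definite system. To our knowledge the resulting direction has never been identified. Hence our question: *which function of the Hessian does the Reverse–Scheme apply to the gradient?*

Since reversal replaces pivots by their moduli, one expects $|A|^{-1}$. Let $p_k$ be the direction after $k$ Lanczos steps, and let $\omega$ be the pivoting parameter of [4]. We obtain the following results.

- For every nonsingular $A$, $\|p_k\|\le 30\,\omega^{-1}\|A\|\,\|A^{-2}b\|$ (Proposition 3.2).
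- Suppose that the spectrum fills a nonresonant interval around zero, with a density as in Assumption 3.3, except for a gap $(-r\epsilon,\epsilon)$. As $\epsilon\to0$ and $k\to\infty$, the leading term of $p_k$ depends on $\omega$, and on how the pivots are modified, only through an explicit scalar. For $r=1$ it is that scalar times the Galerkin solution of $A^2s=b$ (Proposition 3.4).
- In that model, if $r=1$ and $k\epsilon\to\infty$, then $p_k$ aligns with $A^{-2}b$, and it exceeds Newton's direction in length by a factor of order $1/\epsilon$. If $k\epsilon\to0$, it is a Fejér kernel, and harmonic damping restores a filter of the form $1/|\lambda|$ (Propositions 4.1 and 4.2).

The proofs combine Rakhmanov's theorem [19] and Lubinsky's universality theorem [15] with an averaging argument over the pivots. We use the standard Prüfer variables and the resolvent identities of the sine kernel [20]. Treating kernel limits through a $2\times2$ differential system is in the spirit of [9].

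Section 2 expresses the direction through the Lanczos polynomials. Section 3 contains the main results, Section 4 their consequences, and Section 5 some final comments.

Arithmetic is exact throughout, and $e_1$ is the first unit vector. By $C$ and $c_0$ we denote positive constants independent of $k$, $\epsilon$ and the summation indices. The symbol $\asymp$ means equality up to such constants, and $\sim$ means that the ratio tends to one.

## 2 Preliminaries

### 2.1 The Lanczos process and its polynomials

To cover spectra which fill intervals, we allow $A$ to be a bounded self-adjoint operator on a real Hilbert space, and we keep the notation $u^Tv$. The *spectral measure* $\mu$ of $(A,b)$ is defined by $b^TF(A)b=\int F\,d\mu$. We identify $F\in L^2(\mu)$ with the vector $F(A)b$.

The Lanczos vectors satisfy $q_1=b/\|b\|$ and

$$Aq_j=\gamma_jq_{j-1}+\delta_jq_j+\gamma_{j+1}q_{j+1},\qquad \gamma_1=0.$$

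Let $T_k$ be the corresponding tridiagonal matrix of order $k$, and let $\mathcal K_k=\operatorname{span}\{q_1,\dots,q_k\}$. We have $q_j=P_j(A)b$, where $P_j(\lambda)$ is the orthonormal polynomial of degree $j-1$ for $\mu$. We write $P_j=P_j(0)$, $P_j'=P_j'(0)$ and

$$K_j(\lambda,\lambda')=\sum_{i\le j}P_i(\lambda)P_i(\lambda'),\qquad K_j=K_j(0,0),\qquad \kappa_j=\sum_{i\le j}P_iq_i,\qquad\kappa_0=0.$$

For $j\ge1$, the recurrence gives the Christoffel–Darboux relations

$$b^T\kappa_j=1,\qquad A\kappa_j=\gamma_{j+1}(P_jq_{j+1}-P_{j+1}q_j),\qquad K_j=\gamma_{j+1}(P_jP'_{j+1}-P_{j+1}P_j').\tag{2.1}$$

If the process terminates with $\gamma_{j+1}=0$, we assume that $A$ is nonsingular. We then set $q_{j+1}=0$, and read $\gamma_{j+1}P_{j+1}(\lambda)$ as the polynomial given by the recurrence.

### 2.2 Bunch and Kaufman decomposition

Fix $\omega\in(0,1]$. With $\eta=(\sqrt5-1)/(2\|A\|)$ as in [4], put $G=1/(\omega\eta)$. Then

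$$\|A\|^2+G\|A\|\le G^2.\tag{2.2}$$

Suppose that a pivot starts at index $i$, and let $\hat\delta_i$ be the leading entry of the current Schur complement. The rule of [4] chooses

$$B=(\hat\delta_i)\ \text{ if }|\hat\delta_i|>\gamma_{i+1}^2/G,\qquad B=\begin{pmatrix}\hat\delta_i&\gamma_{i+1}\\ \gamma_{i+1}&\delta_{i+1}\end{pmatrix}\ \text{ otherwise}.\tag{2.3}$$

In the second case $|\det B|\ge\gamma_{i+1}^2(1-\|A\|/G)>0$.

We call $k$ *accepted* if $k=0$ or a pivot ends at $k$. Then $T_k=S_kB_kS_k^T$ is nonsingular. Since $P_{j+1}=(-1)^j\det T_j/(\|b\|\gamma_2\cdots\gamma_{j+1})$, at the start of a pivot we have $P_i\neq0$ and

$$\hat\delta_i=-\gamma_{i+1}P_{i+1}/P_i.\tag{2.4}$$

We use (2.4) to define $\hat\delta_i$ at every index with $P_i\ne0$. The next lemma includes Bunch's growth bound [2].

**Lemma 2.1** *If a pivot $B$ starts at $i$ and $\beta_i=\|B^{-1}e_1\|$, then*

$$|\hat\delta_i-\delta_i|\le G,\qquad \beta_i\gamma_{i+1}^2\le2G,\qquad\beta_i|\hat\delta_i|\le2,\qquad\beta_i(\hat\delta_i^2+\gamma_{i+1}^2)\le6G.$$

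*Conversely, if $P_i\ne0$ and $|\hat\delta_i-\delta_i|<G$, then a pivot starts at $i$.*

*Proof* We have $\hat\delta_1=\delta_1$. After a $1\times1$ pivot, $|\hat\delta_i-\delta_i|=\gamma_i^2/|\hat\delta_{i-1}|<G$. After a $2\times2$ pivot it is at most $\|A\|^2/(G-\|A\|)\le G$, by (2.2). In particular $|\hat\delta_i|\le2G$.

The second and third bounds are clear for a $1\times1$ pivot. For a $2\times2$ pivot, $\gamma_{i+1}^2+\delta_{i+1}^2\le\|A\|^2$ gives $\beta_i\gamma_{i+1}^2\le G\|A\|/(G-\|A\|)\le2G$. Then $\beta_i|\hat\delta_i|\le2$ by (2.3). The fourth bound follows from the others.

If no pivot starts at $i$, then a $2\times2$ pivot starts at $i-1$, so $G|P_i|\le\gamma_i|P_{i-1}|$. Since $\hat\delta_i-\delta_i=\gamma_iP_{i-1}/P_i$, this proves the converse. ∎

### 2.3 The Reverse–Scheme and other pivot modifications

SYMMBK computes $d_k=\sum_{j\le k}\zeta_jw_j$, where the $w_j$ are the columns of $(q_1,\dots,q_k)S_k^{-T}$. If a pivot starts at $i$, then $w_i$ is the unique vector in $q_i+\mathcal K_{i-1}$ which is conjugate to $\mathcal K_{i-1}$. By (2.1),

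$$w_i=\kappa_i/P_i,\qquad b^Tw_i=1/P_i,\qquad Aw_i=\hat\delta_iq_i+\gamma_{i+1}q_{i+1}.\tag{2.5}$$

The second column of a $2\times2$ pivot is $w_{i+1}=q_{i+1}$, which is orthogonal to $b$. Hence the coefficients $\zeta_j$ belonging to the pivot $B$ form the vector $B^{-1}e_1/P_i$.

**Definition 2.2** A *pivot modification* is a continuous map $\Phi$ which assigns to each nonsingular symmetric matrix $B$ of order one or two a vector of the same order. We require that $\|\Phi(B)\|\le M_\Phi\|B^{-1}e_1\|$ whenever the entries of $B$ are at most $2G$ in modulus. For accepted $k$, the associated direction is $p_k=\sum_{j\le k}\tilde\zeta_jw_j$, where the coefficients belonging to $B$ form the vector $\Phi(B)/P_i$.

The definition covers the following cases.

- *Reverse–Scheme* [4]. A term $\zeta_jw_j$ is reversed when $b^T\zeta_jw_j<0$. Thus $\Phi(B)$ is $B^{-1}e_1$ with its first entry replaced by its modulus, and $M_\Phi=1$. We omit the safeguard $\phi$ of [4]. It changes $p_k$ by a vector of norm at most $\phi$, and affects none of the limits below.
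- *Moré–Sorensen* [16]: $\Phi(B)=|B|^{-1}e_1$, with $M_\Phi=1$.
- *Cheng–Higham* [6]: $\Phi(B)=\tilde B^{-1}e_1$, where $\tilde B$ is obtained by raising the eigenvalues of $B$ to at least a fixed $\lambda_0>0$. Here we may take $M_\Phi=4G/\lambda_0$.

Let $\Phi_1$ be the first entry of $\Phi$. Put $\ell_i=\Phi_1(B)/P_i^2$ if the pivot $B$ starts at $i$, and $\ell_i=0$ if no pivot starts at $i$. Then (2.5) yields

$$p_k=\sum_{i\le k}\ell_i\kappa_{i-1}+\sum_{j\le k}\tilde\zeta_jq_j,\qquad b^Tp_k=\sum_{i\le k}\ell_i.\tag{2.6}$$

## 3 The squared Newton equation

### 3.1 A bound for every nonsingular Hessian

We start with an inequality of Hardy type.

**Lemma 3.1** *For a square summable sequence $(y_j)$, let*

$$Y_j=\sum_{i\ge j}y_i^2,\qquad X_j=\sum_{i<j}P_iy_i,\qquad u=\sum_j(P_jY_j+y_jX_j)q_j.\tag{3.1}$$

*Then $\sum_jP_j^2Y_jY_{j+1}\le\|u\|^2$. If moreover $|a_i|\le M(y_i^2+y_{i+1}^2)$ for $i\le k$, then*

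$$\Big\|\sum_{i\le k}a_i\kappa_{i-1}\Big\|\le2M\|u\|,\qquad\sum_{i\le k}|a_i|\le2MY_1.$$

*Proof* Substituting $Y_{j+1}=Y_j-y_j^2$ and $X_{j+1}=X_j+P_jy_j$, one verifies that

$$(P_jY_j+y_jX_j)^2=P_j^2Y_jY_{j+1}+y_j^2(X_j^2+X_{j+1}^2)+Y_{j+1}X_{j+1}^2-Y_jX_j^2.$$

Summing from $j=1$, where $X_1=0$, gives the first claim.

The $j$th coordinate of $\sum_i a_i\kappa_{i-1}$ is $P_j\sum_{j<i\le k}a_i$, whose modulus is at most $2M|P_j|Y_{j+1}$. Since $Y_{j+1}\le Y_j$, the second claim follows. The last one is immediate. ∎

**Proposition 3.2** *Let $A$ be nonsingular, and let $k_0\le k$ be accepted. Let $h$ be the component of $A^{-1}b$ orthogonal to $\mathcal K_{k_0}$. Then*

$$\|p_k-p_{k_0}\|\le18M_\Phi G\,\|A^{-1}h\|,\qquad|b^T(p_k-p_{k_0})|\le12M_\Phi G\,\|h\|^2.$$

*In particular, the Reverse–Scheme satisfies $\|p_k\|\le30\,\omega^{-1}\|A\|\,\|A^{-2}b\|$.*

*Proof* For $i\le j$, the polynomial $(P_i(\lambda)-P_i)/\lambda$ is orthogonal to $P_j(\lambda)$. Therefore $q_i^TA^{-1}q_j=P_i\,q_j^TA^{-1}b$. Take $y_j=q_j^Th$ in (3.1). Since $X_j=0$ for $j\le k_0$, it follows that $u=A^{-1}h$.

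If a pivot starts at $i>k_0$, then (2.5) gives $1/P_i=\hat\delta_iy_i+\gamma_{i+1}y_{i+1}$. By Lemma 2.1,

$$\frac{\beta_i}{P_i^2}\le6G(y_i^2+y_{i+1}^2),\qquad \frac{\beta_i^2}{P_i^2}\le8y_i^2+4G\beta_iy_{i+1}^2\le8y_i^2+24G^2P_i^2Y_iY_{i+1}.$$

The first inequality allows us to apply Lemma 3.1 to the weights $\ell_i$ with $k_0<i\le k$, taking $M=6M_\Phi G$. The second, together with $\|h\|\le G\|u\|$, gives $\sum_{k_0<j\le k}\tilde\zeta_j^2\le32M_\Phi^2G^2\|u\|^2$. Both bounds now follow from (2.6).

For the last statement take $k_0=0$, and note that $18G<30\|A\|/\omega$. ∎

### 3.2 The limit direction

The vector $A^{-2}b$ could be an artefact of the estimates. We show that it is not. Let

$$s_k=\operatorname*{argmin}_{s\in\mathcal K_k}\ \tfrac12\|As\|^2-b^Ts\tag{3.2}$$

be the Galerkin solution of $A^2s=b$. The vector $As_k$ is the SYMMLQ iterate [18] for (1.1).

For $\lambda_-<0<\lambda_+$, define

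$$\delta=\frac{\lambda_++\lambda_-}2,\qquad\gamma=\frac{\lambda_+-\lambda_-}4,\qquad\theta=\arccos\Big(-\frac\delta{2\gamma}\Big),\qquad\rho=2\gamma\sin\theta=\sqrt{-\lambda_-\lambda_+}.$$

**Assumption 3.3** The measure $\mu^\circ$ is a probability measure on $[\lambda_-,\lambda_+]$. It has a density which is positive almost everywhere and continuous at zero, with value $\sigma>0$ there. The number $\theta/\pi$ is irrational. For a fixed $r>0$ and a small $\epsilon\ge0$, the spectral measure $\mu$ of $(A,b)$ is the restriction of $\mu^\circ$ to the complement of $I=(-r\epsilon,\epsilon)$.

The irrationality condition excludes countably many ratios $\lambda_-/\lambda_+$. Let $B(a)$ be the pivot chosen by (2.3) when $(\hat\delta_i,\gamma_{i+1},\delta_{i+1})=(a,\gamma,\delta)$, and put

$$c_\Phi=\frac\rho\pi\int_{\delta-G}^{\delta+G}\Phi_1(B(a))\,da.\tag{3.3}$$

For the unmodified algorithm, the $1\times1$ and $2\times2$ pivots contribute $\pm\log\frac{G+\delta}{G-\delta}$ to the integral, so $c_\Phi=0$. The three modifications of Section 2.3 destroy this cancellation, and have $c_\Phi>0$. For the Reverse–Scheme, integration gives

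$$c_\Phi=\frac{2\rho}{\pi}\log\frac{G(G+|\delta|)}{\gamma^2}.\tag{3.4}$$

We also need a reference vector, which depends neither on $\Phi$ nor on $\omega$:

$$v_k=\sum_{i\le k}\bar\ell_i\kappa_{i-1},\qquad\bar\ell_i=\frac1{2\gamma^2(P_i^2-2P_iP_{i+1}\cos\theta+P_{i+1}^2)}.$$

Suppose that a vector $y$, with Lanczos coordinates $y_j$, satisfies $\kappa_i^TAy=1$. Then (2.1) and the Cauchy–Schwarz inequality give

$$\gamma_{i+1}(P_iy_{i+1}-P_{i+1}y_i)=1,\qquad\bar\ell_i\le C(y_i^2+y_{i+1}^2).\tag{3.5}$$

The following is our main result.

**Proposition 3.4** *Let Assumption 3.3 hold, and fix $\omega$ and a pivot modification $\Phi$. Let $N=\min\{k,1/\epsilon\}\to\infty$, with $k$ accepted. Then:*

1. *$\|v_k\|\asymp\|s_k\|\asymp N^{3/2}$ and $b^Tv_k\asymp b^Ts_k\asymp N$;*
2. *$\|p_k-c_\Phi v_k\|=o(N^{3/2})$ and $b^T(p_k-c_\Phi v_k)=o(N)$;*
3. *if $r=1$ or $k\epsilon\to0$, then*

$$\|p_k-c_\Phi s_k\|=o(\|s_k\|),\qquad b^Tp_k=(c_\Phi+o(1))\,b^Ts_k.$$

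### 3.3 Averaging over the pivots

We use two published results, with a superscript $\circ$ marking quantities that belong to $\mu^\circ$. Since the density is positive almost everywhere, Rakhmanov's theorem [19] gives $\delta_j^\circ\to\delta$ and $\gamma_j^\circ\to\gamma$. In particular $\mu^\circ$ is regular. Lubinsky's theorem [15, Theorems 1.1 and 2.1, and Remark (b) in Section 1] then gives

$$\frac{\rho\sigma}{k}K^\circ_{\lfloor tk\rfloor}\Big(\frac{\rho x}k,\frac{\rho x'}k\Big)\longrightarrow \mathsf S_t(x,x')=\frac{\sin t(x-x')}{\pi(x-x')},\tag{3.6}$$

uniformly for bounded $t\ge0$ and bounded complex $x,x'$.

In the next two lemmas, $k\to\infty$ and $k\epsilon\to\tau<\infty$. A *window* is a set $\{j:t_1k<j\le t_2k\}$ with $0<t_1<t_2<2$. We write $a_j\rightharpoonup\alpha$ if, for every window,

$$\frac1k\sum_{t_1k<j\le t_2k}a_j\to\int_{t_1}^{t_2}\alpha(t)\,dt,$$

and we write $a_j\approx a_j'$ if $|a_j-a_j'|\rightharpoonup0$. Functions of $t$ occurring in sequences are evaluated at $t=j/k$.

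Each sequence to which we apply $\rightharpoonup$ is dominated by a nonnegative one with a continuous limit. Hence its single terms are $o(k)$ on windows, and the convergence is locally uniform in $t_1,t_2$. The convergence also survives multiplication by a continuous function of $t$.

**Lemma 3.5** *Let $\xi_j=P_j'/K_j$.*

(a) *We have $\delta_j\to\delta$ and $\gamma_j\to\gamma$ uniformly on windows, and $\gamma_j\ge c_0$ for $2\le j\le2k$.*

(b) *For $j\le2k$ we have $K_j\asymp j$ and $\sum_{i\le j}\xi_i^2\le Cj$.*

(c) *There are continuous functions $m>0$ on $[0,2]$ and $g$ on $(0,2]$ such that*

$$P_j^2\rightharpoonup m,\qquad P_j\xi_j\rightharpoonup\frac g\rho,\qquad\xi_j^2\rightharpoonup\frac{1+g^2}{\rho^2m}.$$

*If $r=1$ or $\tau=0$, then $g=0$. If $\tau=0$, then $m=1/(\pi\rho\sigma)$.*

*Proof* On the polynomials of degree less than $j$, viewed in $L^2(\mu^\circ)$, let $\Gamma_j$ be the operator of the quadratic form $\int_IF^2d\mu^\circ$. Its norm is that of the kernel $K_j^\circ$ acting on $L^2(I,\mu^\circ)$.

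Let $J=(-r\tau/\rho,\tau/\rho)$. By (3.6), for $j=3k$ the rescaled kernel converges in Hilbert–Schmidt norm to $\mathsf S_3$ acting on $L^2(J)$. This compact operator has norm less than one, because a nonzero band-limited function cannot vanish outside $J$. Hence, for large $k$,

$$\|\Gamma_j\|\le1-c_0,\qquad j\le3k.\tag{3.7}$$

(a) By (3.6), $P_j^\circ(\lambda)^2=K_j^\circ(\lambda,\lambda)-K_{j-1}^\circ(\lambda,\lambda)=o(k)$, uniformly for $\lambda\in I$ and $j\le3k$. Since $\mu^\circ(I)=O(1/k)$,

$$\|\Gamma_jP_j^\circ(\cdot)\|^2\le\int_IP_j^\circ(\lambda)^2d\mu^\circ=o(1).$$

The polynomial $(1-\Gamma_j)^{-1}P_j^\circ(\cdot)$ is $\mu$-orthogonal to all polynomials of lower degree, so it is a positive multiple of $P_j(\cdot)$. By (3.7), $P_j(\cdot)-P_j^\circ(\cdot)\to0$ in $L^2(\mu^\circ)$, uniformly in $j$.

Now $\delta_j=\int\lambda P_j(\lambda)^2d\mu$ and $\gamma_{j+1}=\int\lambda P_j(\lambda)P_{j+1}(\lambda)\,d\mu$. These therefore differ uniformly by $o(1)$ from $\delta_j^\circ$ and $\gamma^\circ_{j+1}$, and Rakhmanov's theorem applies.

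(b) The sums $K_j$ and $\sum_{i\le j}(P_i')^2$ are the squared norms of the functionals $F\mapsto F(0)$ and $F\mapsto F'(0)$ on polynomials of degree less than $j$. By (3.7) they are comparable with their counterparts for $\mu^\circ$. By (3.6) those are $\asymp j$ and $O(j^3)$, respectively. The bound on $\sum\xi_i^2$ follows by summing over dyadic blocks.

(c) The reproducing property gives

$$K_j(\lambda,\lambda')=K_j^\circ(\lambda,\lambda')+\int_IK_j^\circ(\lambda,u)K_j(u,\lambda')\,d\mu^\circ(u).$$

By (3.7), the Neumann series of this equation converges geometrically, uniformly in $k$. Let $\chi$ be multiplication by the indicator of $J$. Passing to the limit term by term, we see that (3.6) holds for $\mu$ when $t\le2$, with $\mathsf S_t$ replaced by

$$\mathsf R_t=(1-\mathsf S_t\chi)^{-1}\mathsf S_t.$$

Derivatives in $x$ and $x'$ converge as well.

Let $\mathcal D$ be either $\partial_t$ or the commutator with $x$. Applying it to $\mathsf R_t=\mathsf S_t+\mathsf S_t\chi\mathsf R_t$ gives

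$$\mathcal D\mathsf R_t=(1-\mathsf S_t\chi)^{-1}(\mathcal D\mathsf S_t)(1-\chi\mathsf S_t)^{-1}.$$

The kernel of $\mathcal D\mathsf S_t$ is $\pi^{-1}\cos t(x-x')$ in the first case and $\pi^{-1}\sin t(x-x')$ in the second. Define $E_t(x)=(1-\mathsf S_t\chi)^{-1}(\cos tx,\sin tx)\in\mathbb R^2$, and let $\wedge$ denote the determinant of two vectors. Then

$$\pi\,\partial_t\mathsf R_t(x,x')=E_t(x)\cdot E_t(x'),\qquad\pi(x-x')\mathsf R_t(x,x')=E_t(x')\wedge E_t(x).$$

Write $E=E_t(0)$ and $E'=\partial_xE_t(0)$. Since $K_j\ge K_j^\circ$, we have $E\wedge E'=\pi\mathsf R_t(0,0)\ge t$. Also $E=(1,0)$ at $t=0$. So $E$ never vanishes. The convergence of the kernel and of its derivatives at the origin now reads

$$\frac{K_{\lfloor tk\rfloor}}k\to\frac{E\wedge E'}{\pi\rho\sigma},\qquad P_j^2\rightharpoonup\frac{|E|^2}{\pi\rho\sigma},\qquad\frac{P_jP_j'}k\rightharpoonup\frac{E\cdot E'}{\pi\rho^2\sigma},\qquad\frac{(P_j')^2}{k^2}\rightharpoonup\frac{|E'|^2}{\pi\rho^3\sigma}.$$

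Take $m=|E|^2/(\pi\rho\sigma)$ and $g=(E\cdot E')/(E\wedge E')$. The three limits follow from the identity $|E|^2|E'|^2=(E\cdot E')^2+(E\wedge E')^2$.

If $J$ is symmetric, the first component of $E_t$ is even and the second is odd, so $g=0$. If $\tau=0$, then $E_t(x)=(\cos tx,\sin tx)$. ∎

The weights $\ell_j$ involve reciprocals of $P_j^2$, so convergence of averages does not suffice. We need strong convergence of the amplitude of $P_j$. This is forced by the exact relation among the three limits in (c).

**Lemma 3.6** *We have*

$$\bar\ell_j\approx\frac1{\rho^2m},\qquad\ell_j\rightharpoonup\frac{c_\Phi}{\rho^2m}.$$

*Moreover, for $j<2k$ we have $\sum_{i\le j}\bar\ell_i\le Cj$ and $|\ell_j|\le C\bar\ell_j$. The coefficients $\tilde\zeta$ of a pivot starting at $j$ have squared norm at most $C\bar\ell_j$.*

*Proof* Define

$$U_j=\frac{P_{j+1}-e^{-\mathrm i\theta}P_j}{\sin\theta},\qquad V_j=\frac{P'_{j+1}-e^{-\mathrm i\theta}P_j'}{K_j\sin\theta}.$$

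Then

$$P_j=\operatorname{Im}U_j,\qquad P_{j+1}=\operatorname{Im}(e^{\mathrm i\theta}U_j),\qquad\xi_j=\operatorname{Im}V_j,\qquad\bar\ell_j=\frac2{\rho^2|U_j|^2}.$$

By (2.1),

$$\operatorname{Im}(U_j\bar V_j)=\frac1{\gamma_{j+1}\sin\theta},\tag{3.8}$$

which tends to $2/\rho$ uniformly on windows.

Relation (3.8) gives $\bar\ell_j\le C|V_j|^2$, so $\sum_{i\le j}\bar\ell_i\le Cj$ by Lemma 3.5(b). If a pivot starts at $j$, then (2.4) and Lemmas 2.1 and 3.5(a) give

$$\frac{\beta_j}{P_j^2}\le\frac{6G}{\gamma_{j+1}^2(P_j^2+P_{j+1}^2)}\le C\bar\ell_j,\qquad\beta_j\le C.$$

This proves the remaining inequalities.

*The amplitude.* We have $U_{j+1}-e^{\mathrm i\theta}U_j=(P_{j+2}-2P_{j+1}\cos\theta+P_j)/\sin\theta$. By the recurrence and Lemma 3.5(a),

$$|U_{j+1}-e^{\mathrm i\theta}U_j|=o(|U_j|)\quad\text{uniformly on windows}.\tag{3.9}$$

The sequence $P_j'$ satisfies the same recurrence with right-hand side $P_j$. On windows, $K_j\asymp k$ and $K_{j+1}/K_j\to1$. Hence $|V_{j+1}-e^{\mathrm i\theta}V_j|^2\approx0$.

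For $Z,Z'\in\{U,V\}$ it follows that $Z_{j+1}Z'_{j+1}\approx e^{2\mathrm i\theta}Z_jZ_j'$. Summing over a window and using $e^{2\mathrm i\theta}\ne1$, we get $Z_jZ_j'\rightharpoonup0$. Now

$$2\operatorname{Im}Z\operatorname{Im}Z'=\operatorname{Re}(Z\bar Z')-\operatorname{Re}(ZZ').$$

Thus Lemma 3.5(c) and (3.8) yield

$$|U_j|^2\rightharpoonup2m,\qquad U_j\bar V_j\rightharpoonup\frac{2(g+\mathrm i)}\rho,\qquad|V_j|^2\rightharpoonup\frac{2(1+g^2)}{\rho^2m}.$$

Put $z=(g-\mathrm i)/(\rho m)$. Then

$$|V_j-zU_j|^2=|V_j|^2+|z|^2|U_j|^2-2\operatorname{Re}(zU_j\bar V_j)\rightharpoonup0.$$

By the Cauchy–Schwarz inequality, $U_j\bar V_j\approx\bar z|U_j|^2$ and $|V_j|^2\approx|z|^2|U_j|^2$. Taking imaginary parts in the first relation and using (3.8), we obtain $|U_j|^2\approx2m$. The second relation then shows that $|V_j|^2$ is uniformly integrable on windows, and hence so is $\bar\ell_j\le C|V_j|^2$. Since $\bar\ell_j$ converges in measure to $1/(\rho^2m)$, we conclude that $\bar\ell_j\approx1/(\rho^2m)$.

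*The phase.* Let $\varphi_j=\arg U_j$. By (3.9), $\varphi_{j+1}-\varphi_j\to\theta$ modulo $2\pi$, uniformly on windows. As $\theta/\pi$ is irrational, the same summation argument gives $e^{\mathrm in\varphi_j}\rightharpoonup0$ for every integer $n\ne0$. By Weyl's criterion, the phases are equidistributed on every window.

By (2.4), $\hat\delta_j=(\gamma_{j+1}/\gamma)\,a(\varphi_j)$, where $a(\varphi)=\frac12(\delta-\rho\cot\varphi)$. Define

$$F(\varphi)=\frac{\Phi_1(B(a(\varphi)))}{\sin^2\varphi}\quad\text{if }|a(\varphi)-\delta|<G,\qquad F(\varphi)=0\quad\text{otherwise}.$$

This function is bounded, and it is continuous except at four points modulo $\pi$.

By Lemma 2.1, whether a pivot starts at $j$ is decided by $|\hat\delta_j-\delta_i|$ with $i=j$, except when this quantity equals $G$. Its size is then decided by (2.3). Therefore $|U_j|^2\ell_j-F(\varphi_j)\to0$ uniformly on windows, as long as $\varphi_j$ stays outside a fixed neighbourhood of the four points. Since $|U_j|^2\ell_j$ is bounded, equidistribution gives

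$$\ell_j\approx\frac{F(\varphi_j)}{2m}\rightharpoonup\frac1{2m}\cdot\frac1\pi\int_0^\pi F(\varphi)\,d\varphi=\frac{c_\Phi}{\rho^2m}.$$

In the last step we substituted $da=\rho\,d\varphi/(2\sin^2\varphi)$. ∎

### 3.4 Proof of Proposition 3.4

Passing to subsequences, we may assume that $k\epsilon\to\tau\in[0,\infty]$.

*Step 1: the vectors $p_k$ and $v_k$ when $\tau<\infty$.* Here $N\asymp k$. Put

$$\psi(t)=\int_t^1\frac{du}{\rho^2m(u)},\qquad\Psi_k=k\sum_{j\le k}\psi(j/k)P_jq_j,$$

so that $\|\Psi_k\|^2\sim k^3\int_0^1m\psi^2dt$. By Lemma 3.6,

$$\frac1k\sum_{j<i\le k}\ell_i-c_\Phi\psi(j/k)\to0$$

uniformly for $0\le j\le k$. The same holds for $\bar\ell_i$, with $1$ in place of $c_\Phi$. Also $K_k=O(k)$ and $\sum_{j\le k}\tilde\zeta_j^2=O(k)$. Hence (2.6) gives

$$p_k=c_\Phi\Psi_k+o(k^{3/2}),\qquad v_k=\Psi_k+o(k^{3/2}),$$

together with $b^Tp_k=c_\Phi k\psi(0)+o(k)$ and $b^Tv_k=k\psi(0)+o(k)$. This proves item 2, and item 1 for $v_k$.

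*Step 2: the vector $s_k$ when $\tau<\infty$.* Let $y=As_k=\sum_{j\le k+1}y_jq_j$, and define $X_j,Y_j$ by (3.1). As a polynomial, $y$ vanishes at zero, so $X_{k+2}=0$.

By (3.2), $Ay-b$ is orthogonal to $\mathcal K_k$. Thus $b^Ts_k=Y_1$, and for $i\le k$ we have (3.5) and

$$A\sum_{l\le i}y_lq_l=b+\gamma_{i+1}(y_iq_{i+1}-y_{i+1}q_i).$$

Combining these with (2.1) for $i=j-1$, we obtain

$$A\sum_{l\le j}(P_ly_j-y_lP_j)q_l=q_j-P_jb,\qquad j\le k+1.\tag{3.10}$$

Multiply (3.10) by $y_j$ and sum over $j$. Since $X_{k+2}=0$, this gives

$$s_k=\sum_j(P_jY_j+y_jX_j)q_j.\tag{3.11}$$

By (3.5) and Lemma 3.1, $\|v_k\|\le C\|s_k\|$ and $b^Tv_k\le Cb^Ts_k$. These are the lower bounds in item 1.

Next, differentiate the polynomial identity (3.10) at zero. This gives $P_j'=y_jK_j-P_jX_{j+1}$. With $D_j=X_{j+1}/K_j$, it follows that

$$y_j=\xi_j+P_jD_j,\qquad D_j-D_{j-1}=\frac{P_j\xi_j}{K_{j-1}},\qquad D_{k+1}=0.$$

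By Lemma 3.5(b) and summation over dyadic blocks,

$$|D_j|\le C\log(4k/j),\qquad\sum_{i\le j}y_i^2\le Cj\log^2(4k/j).\tag{3.12}$$

So $Y_1=O(k)$, and (3.11) gives $\|s_k\|\le2K_{k+1}^{1/2}Y_1=O(k^{3/2})$. This completes item 1.

If $r=1$ or $\tau=0$, then $g=0$ and $P_j\xi_j\rightharpoonup0$. Hence $D_j\to0$ uniformly for $t_1k\le j\le k+1$, for every $t_1>0$. On this range $y_j^2$ has the same limit as $\xi_j^2$, namely $1/(\rho^2m)$. Using (3.12) for small $j$, we find

$$Y_j/k-\psi(j/k)\to0,\qquad X_j/k\to0,$$

uniformly in $j$. By (3.11), $s_k=\Psi_k+o(k^{3/2})$ and $b^Ts_k=k\psi(0)+o(k)$. Item 3 follows from Step 1.

*Step 3: the case $\tau=\infty$.* Now $N=1/\epsilon$, and direct integration gives

$$\|A^{-1}\|\asymp N,\qquad\|A^{-1}b\|^2\asymp N,\qquad\|A^{-2}b\|^2\asymp N^3.$$

The vector $As_j$ is the best approximation of $A^{-1}b$ from $A\mathcal K_j$. A Chebyshev polynomial in $\lambda^2$ therefore yields

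$$\|As_j-A^{-1}b\|\le2e^{-c_0j\epsilon}\|A^{-1}b\|.\tag{3.13}$$

Since $b^T(A^{-2}b-s_j)=\|As_j-A^{-1}b\|^2$, item 1 holds for $s_k$.

Fix $L>0$ and choose accepted indices $k_0$ with $k_0\epsilon\to L$. Because $As_{k_0-1}\in\mathcal K_{k_0}$, the vector $h$ of Proposition 3.2 satisfies $\|h\|\le Ce^{-c_0L}N^{1/2}$. For $u=p$, $v$ or $s$ we then have

$$\|u_k-u_{k_0}\|\le Ce^{-c_0L}N^{3/2},\qquad|b^T(u_k-u_{k_0})|\le Ce^{-c_0L}N,$$

with constants independent of $L$. For $p$ this is Proposition 3.2. For $v$ it follows from Lemma 3.1 in the same way, using (3.5) with $y=A^{-1}b$. For $s$ it follows from (3.13).

Applying Steps 1 and 2 to $k_0$ and letting $L\to\infty$ proves items 2 and 3. Taking $L=1$ gives the upper bounds for $v_k$ in item 1. It also gives the lower bounds, because $\|v_k\|$ and $b^Tv_k$ are nondecreasing in $k$. ∎

## 4 Consequences for the search direction

We first consider inner iterations which are run long enough to converge.

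**Proposition 4.1** *Let Assumption 3.3 hold with $r=1$, and let $c_\Phi>0$. If $\epsilon\to0$ and $k\epsilon\to\infty$ with $k$ accepted, then*

$$\|p_k-c_\Phi A^{-2}b\|=o(\|A^{-2}b\|),\qquad\frac{\|p_k\|}{\|A^{-1}b\|}\sim\frac{c_\Phi}{\sqrt3\,\epsilon},\qquad\frac{b^Tp_k}{\|b\|\,\|p_k\|}\sim\sqrt{6\sigma\epsilon}.$$

*The angle between $p_k$ and $A^{-1}b$ tends to $90^\circ$. The angle between $p_k$ and $|A|^{-1}b$ tends to $30^\circ$.*

*Proof* Combine Proposition 3.4 and (3.13) with

$$\int|\lambda|^{-n}d\mu\sim\frac{2\sigma}{(n-1)\epsilon^{n-1}}\quad(n=2,3,4),\qquad\int\lambda^{-3}d\mu=o(\epsilon^{-2}).\qquad∎$$

Thus the order of the bound in Proposition 3.2 is attained. The normalized directional derivative, which [4] uses to measure the quality of a direction, is asymptotically the same for every fixed $\omega$ and every modification with $c_\Phi>0$. By (3.4), decreasing $\omega$ only lengthens the reversed direction, to leading order.

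For a positive definite modification $\tilde B_k$ of $B_k$, the least eigenvalue of $S_k\tilde B_kS_k^T$ is at most

$$\frac{b^Tp_k}{\|p_k\|^2}\sim\frac{3\epsilon^2}{c_\Phi}.$$

The distance of the spectrum from zero is therefore at least squared, even if every modified pivot is bounded below by a fixed constant.

In the opposite regime the inner iterations do not resolve the gap. Here the limit is explicit, and it suggests a correction. Let $\hat p_k$ be obtained from $p_k$ by dividing by $i$ the contribution of the pivot which starts at $i$. Let $\operatorname{Si}(x)=\int_0^xu^{-1}\sin u\,du$.

**Proposition 4.2** *Let Assumption 3.3 hold, and let $k\to\infty$ through accepted indices with $k\epsilon\to0$. Define*

$$\mathcal F_k(\lambda)=\frac{1-\cos(k\lambda/\rho)}{\lambda^2},\qquad\mathcal H_k(\lambda)=\frac{\operatorname{Si}(k\lambda/\rho)}{\rho\lambda}.$$

*Then $\|\mathcal F_k(A)b\|\asymp k^{3/2}$, $\|\mathcal H_k(A)b\|\asymp k^{1/2}$, and*

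$$\|p_k-c_\Phi\mathcal F_k(A)b\|=o(k^{3/2}),\qquad\|\hat p_k-c_\Phi\mathcal H_k(A)b\|=o(k^{1/2}).$$

*Proof* Here $m=1/(\pi\rho\sigma)$ and $\mathsf R_t=\mathsf S_t$. Let $\nu=0$ for $p_k$ and $\nu=1$ for $\hat p_k$, and put $\psi_\nu(t)=\int_t^1u^{-\nu}du$.

By Lemma 3.6, the quantity $k^{\nu-1}\sum_{j<i\le k}i^{-\nu}\ell_i$ is $O(\log(4k/j))$. It converges to $c_\Phi\psi_\nu(j/k)/(\rho^2m)$ uniformly for $t_1k\le j\le k$. The correspondingly weighted second sum in (2.6) has squared norm $O(k^{1-\nu})$. So the direction equals

$$\frac{c_\Phi k^{1-\nu}}{\rho^2m}\,\Xi(A)b+o(k^{3/2-\nu}),\qquad\Xi(\lambda)=\sum_{j\le k}\psi_\nu(j/k)P_jP_j(\lambda).$$

The kernel limit gives, locally uniformly in $x$,

$$\frac{\Xi(\rho x/k)}{km}\to\hat\psi_\nu(x)=\int_0^1\psi_\nu(t)\cos tx\,dt.$$

Small indices are negligible here by the Cauchy–Schwarz inequality, since $K_j(\lambda,\lambda)\le Cj$ for $\lambda=O(1/k)$.

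Moreover $\int\Xi^2d\mu\sim km\int_0^1\psi_\nu^2dt$. By Plancherel's identity and $\hat\psi_\nu(x)=O(1/|x|)$, the squared $L^2(\mu)$ norm of $km\,\hat\psi_\nu(k\lambda/\rho)$ has the same asymptotics. Local convergence and equality of the limiting norms imply that the two functions differ by $o(k^{1/2})$ in $L^2(\mu)$.

Finally, $\hat\psi_0(x)=(1-\cos x)/x^2$ and $\hat\psi_1(x)=\operatorname{Si}(x)/x$. ∎

The function $\mathcal F_k$ is a multiple of the Fejér kernel. In contrast, for the Reverse–Scheme,

$$c_\Phi\mathcal H_k(\lambda)=\frac1{|\lambda|}\log\frac{G(G+|\delta|)}{\gamma^2}\,\Big(1+O\Big(\frac1{k|\lambda|}\Big)\Big).$$

So one scalar division per pivot replaces the limiting filter by a regularized multiple of $1/|\lambda|$. The sign of each contribution to $b^Tp_k$ is unchanged. The damping may be started at the first pivot which is not positive definite. This alters $\hat p_k$ only by $O(1)$ in our model, and it leaves convex problems untouched.

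**Remark 4.3** Some nonresonance condition is necessary. If $\mu$ is even, then $\theta=\pi/2$, every $\delta_j$ vanishes, and all pivots are $2\times2$ with zero diagonal. The Reverse–Scheme then reverses nothing. Its direction is an odd polynomial, and so it is orthogonal to the even polynomial $s_k$.

**Remark 4.4** The Lanczos coordinates of $p_k$, $v_k$ and $s_k$ depend only on $G$ and on the moments of $\mu$ of order at most $2k$. With the same $G$, Proposition 3.4 therefore holds verbatim for matrices whose spectral measure shares these moments.

The coordinates are continuous in the moments, unless a test (2.3) is met with equality. Apart from that case, the proposition also describes $n\times n$ matrices whose spectral measures converge to $\mu$, provided that $n\to\infty$ first. We give no rate in $n$.

## 5 Conclusions

Newton's direction for an indefinite system results from a cancellation among the contributions of the pivots. Making each contribution point downhill removes this cancellation. For every nonsingular Hessian, the norm of the resulting direction is controlled by that of $A^{-2}b$. Under Assumption 3.3, with a symmetric or unresolved gap, the direction is asymptotically a multiple of the Galerkin solution of the squared equation. The pivoting parameter and the type of modification determine only that multiple.

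Our limit results do not cover rational $\theta/\pi$, spectra with further gaps, or rounding errors. They also do not cover methods which alter the triangular factor during the elimination, such as [1, 17]. For a resolved asymmetric gap we have shown that the leading term is a multiple of $v_k$ and has the size of $s_k$, but we have no closed form for it. Whether harmonic damping improves the outer iterations in practice remains to be tested.
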